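# Limits of global results on reset-induced periodic trajectories under fast actuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Resetting the base of a spring whenever the spring is unloaded drives an underdamped mass to a globally attracting periodic orbit. We determine when this global property survives the replacement of the reset by increasingly fast linear actuators of uniformly bounded gain. For an even, hardening potential $U$ of regular growth, suitable actuators exist if and only if $\int^\infty x\,dx/\sqrt{U(x)}=\infty$. When the integral converges, as it does for a quintic force, every such sequence of actuators creates periodic orbits of unbounded amplitude. The obstruction is a Bode-type sum rule for the injected energy. For an asymptotically cubic force, monotone strokes of vanishing duration can retain global attraction, but their ratio of peak to mean speed must be exponential in the inverse damping. We compute the sharp exponent.

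## I. Introduction

A compliant mechanism can be kept in oscillation by moving the base of its spring twice per cycle [3]. Bisoffi, Forni, Da Lio and Zaccarian [1] modeled this action as an instantaneous reset. For a linear spring they proved that one hybrid periodic orbit attracts every nonzero initial state. They later obtained global results for nonlinear systems with one degree of freedom [2].

A physical stroke takes time, and [1] emphasizes that stability is robust to fast continuous actuation. The general theory of hybrid systems gives this robustness in a semiglobal practical sense [4, Ch. 7], [5]: the required actuator speed may depend on the size of the initial condition. We ask how far this can be improved for the nonlinear springs proposed in [1, Sec. VI]. Is there a fast actuator that works for all initial conditions at once?

We answer this question for underdamped systems with even, hardening potentials of regular growth (Assumption 1), driven by linear time-invariant actuators of uniformly bounded gain.

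- Global attraction can be preserved if and only if $\int^\infty x\,dx/\sqrt{U(x)}$ diverges. The negative half allows actuators of any order, with overshoot or dead time, tuned to the plant.
- For one actuator of finite duration that is uniformly sped up, we find the exact critical damping whenever $U(x)/x^4$ has a limit in $[0,\infty]$.
- For unit mass, $U(x)\sim kx^4/4$, stroke $\hat\theta$ and damping $c\to0$, monotone strokes of vanishing duration need a peak-to-mean speed ratio $\exp\big((\kappa+o(1))\hat\theta\sqrt k/c\big)$, where $\kappa\approx0.557$. This rate is attained.

As in [1], the analysis compares the energy supplied by the actuator with the energy dissipated, which is proportional to an area in the phase plane. An ideal reset supplies a fixed amount. A real actuator lags, works against a loaded spring, and may supply much more. After normalization, the integral of this supply over logarithmic frequency is the same for every actuator. This identity is modeled on Bode's integral relations [10]. We turn it into periodic orbits by prescribing the switching period first, as in Tsypkin's method [11].

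It is known that global stability of nonlinear systems can be lost through small sensor errors [6] or unmodeled input dynamics [7]. The closest phenomenon we know of is the family of large oscillations created by an arbitrarily small delay in an undamped Duffing oscillator [8], [9], and our large-amplitude scaling is of the kind used in [9]. To our knowledge, no earlier result gives a necessary and sufficient condition, or a lower bound over all fast linear actuators, for this reset law.

Section II describes the model. Section III constructs the large periodic orbits, and Section IV characterizes global attraction. Examples and open questions follow in Sections V and VI. The lemmas are proved in the Appendix.

## II. System description

After division by the mass, the plant is
$$\ddot q+c\dot q+U'(q-\theta)=0,\tag{1}$$
where $\theta$ is the position of the spring base. Fix a stroke $\hat\theta>0$ and put $a=\hat\theta/2$. The command $u\in\{-a,a\}$ obeys
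$$\dot u=0\ \text{ while } uq<a^2,\qquad u^+=-u\ \text{ as soon as } q=u.\tag{2}$$
The *ideal loop* has $\theta=u$. In the coordinates $x_1=q-\theta$, $x_2=\dot q$, it resets $x_1$ from $0$ to $\hat\theta\,\mathrm{sgn}(x_2)$, which is the law of [1].

An *actuator* is a function $g\in L^1(0,\infty)$ with $\int g=1$. It replaces $\theta=u$ by
$$\theta(t)=\int_0^\infty g(s)\,u(t-s)\,ds.\tag{3}$$
Its *gain* is $\|g\|_1$. It is *monotone* if $g\ge0$, and of *finite duration* if its support is bounded. Every stable, strictly proper rational transfer function with unit static gain is covered, with or without dead time. The switching thresholds remain $q=\pm a$, so a switch occurs at zero spring deflection whenever the preceding stroke is complete.

**Assumption 1.** $U\in C^3(\mathbb R)$ is even, $U(0)=0$, $U'>0$ on $(0,\infty)$, and $0<c<2\sqrt{U''(0)}$. Moreover, $U''(x)>0$ for large $x$, and for some $p>2$,
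$$\lim_{x\to\infty}xU'''(x)/U''(x)=p-2.$$

This assumption is in force throughout. The bound on $c$ is the underdamping condition of [1]. The growth condition admits polynomials and powers with logarithmic factors.

An initial condition consists of $(q(0),\dot q(0))$ and a past command with locally finitely many switches, such that $u(0)q(0)<a^2$. The strict inequality removes the weak equilibrium discussed in [1]. The mass travels at least $\hat\theta$ between switches, so the solution is unique and continues as long as $(q,\dot q)$ stays bounded. It is *complete* if it exists for all $t\ge0$. Its *amplitude* $A(t)\ge0$ is defined by
$$U(A)=\tfrac12\dot q^2+U(q).$$
We write $v$ for $|\dot q|$ at a switch and $v^+$ for its value at the next switch. By central symmetry it suffices to study switches at $q=a$, where $\dot q=v$.

The ideal loop has a periodic orbit $\mathcal O$ in the $(q,\dot q)$ plane that attracts all solutions. This is the type of result established in [1], [2]. A short proof under Assumption 1 is included in Appendix D.

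**Definition 1.** A sequence of actuators $(g_n)$ is *fast* if $\sup_n\|g_n\|_1<\infty$ and $\int_\delta^\infty|g_n|\to0$ for every $\delta>0$. It *preserves global attraction* if, for all large $n$, all solutions of (1)–(3) are complete and converge to one periodic orbit $\mathcal O_n$, and $\mathcal O_n\to\mathcal O$ in the Hausdorff distance.

Below, $M\ge1$ denotes a bound on the gain. Unless stated otherwise, constants $C$ and $O(\cdot)$ depend only on $U,c,\hat\theta,M$.

## III. Hybrid periodic orbits of large amplitude

Put $W(y)=|y|^p/p$ and let $Y$ solve
$$Y''+W'(Y)=0,\qquad Y(0)=0,\quad Y'(0)=\sqrt{2/p}.$$
It has amplitude $1$ and a half-period $P$, with $Y(\tau+P)=-Y(\tau)$. Define
$$F=W'(Y),\qquad \Pi=\int_0^P (Y')^2d\tau,\qquad J(z)=\int_z^\infty\frac{F(\tau)}{\tau}\,d\tau,\qquad I=J(0).$$
Thus $F$ is the spring force and $\Pi$ is the area enclosed by half an orbit. Splitting the last integral at multiples of $P$ gives an alternating series with decreasing terms, so $I>0$. Since $|F(\tau)|\le C\tau$ and $F=-Y''$ has a bounded primitive,
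$$|J(z)-I|\le Cz,\qquad |J(z)|\le C/(1+z).\tag{4}$$

Let $P/\omega(A)$ be the half-period of $\ddot q+U'(q)=0$ at amplitude $A$, and put $\rho(A)=A/\omega(A)$. For fixed $A$ and $t_0$, the variables $\tau=\omega(A)(t-t_0)$, $y=q/A$ and $\vartheta(\tau)=\theta(t)$ turn (1) into
$$y''+\gamma y'+W_A'(y-\vartheta/A)=0,\qquad W_A(y)=\frac{U(Ay)}{A^2\omega(A)^2},\tag{5}$$
with $\gamma=c/\omega(A)$. The energy $e=\frac12(y')^2+W_A(y)$ satisfies
$$Ae'=-A\gamma\,(y')^2+y'\vartheta\int_0^1W_A''(y-r\vartheta/A)\,dr.\tag{6}$$
Let $Y_A$ be the solution of $y''+W_A'(y)=0$ of amplitude $1$ with $Y_A(0)=0<Y_A'(0)$. Its half-period is exactly $P$. Put $F_A=W_A'(Y_A)$ and $\Pi_A=\int_0^P(Y_A')^2d\tau$.

**Lemma 1.** As $A\to\infty$:

(i) $\omega(A)\sim\sqrt{pU(A)}/A$ and $A\omega'(A)/\omega(A)\to p/2-1$;

(ii) $W_A\to W$ in $C^2[-2,2]$, and $W_A'''$ stays bounded there if $p>3$;

(iii) $Y_A\to Y$ and $F_A\to F$ in $C^1(\mathbb R)$, and $A\,\partial_AY_A'\to0$ uniformly.

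At large amplitude the command is close to the square wave $S=-a\,\mathrm{sgn}\,Y$. By (6), the normalized work of a copy delayed by $\sigma$ is
$$\int_0^PF'(\tau)S(\tau-\sigma)\,d\tau=\hat\theta F(\sigma).\tag{7}$$
For $0\le\sigma\le P$, the equality follows by splitting the integral at $\sigma$. Both sides change sign when $\sigma$ increases by $P$, so it holds for all $\sigma$. The same identity holds for $F_A$.

This suggests describing the energy supplied by an actuator through
$$\Phi_g(z)=\int_0^\infty g(s)F(zs)\,ds.$$
This function is continuous and vanishes at $0$. By the Riemann–Lebesgue lemma it also vanishes at $\infty$. Fubini's theorem gives
$$\int_{z_1}^{z_2}\Phi_g(z)\frac{dz}{z}=\int_0^\infty g(s)\big(J(z_1s)-J(z_2s)\big)\,ds\ \longrightarrow\ I\tag{8}$$
as $z_1\to0$ and $z_2\to\infty$. This is the sum rule. In particular, $\max\Phi_g>0$ for every actuator.

The normalized dissipation is about $c\Pi\rho(A)$. If its integral over logarithmic frequency converges, high frequencies cannot absorb the supply (8). The next theorem makes this precise.

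**Theorem 1.** Under Assumption 1, suppose that $\int_1^\infty x\,dx/\sqrt{U(x)}<\infty$. For every fast sequence $(g_n)$ and every $R>0$, for all large $n$, system (1)–(3) has a periodic solution with $A(t)\ge R$ for all $t$.

To obtain estimates that are uniform in the actuator, we fix the period and treat the damping as an unknown.

**Lemma 2.** Let $p>3$. There is $A_*$ such that each actuator $g$ of gain at most $M$ admits a continuous function $c_g:[A_*,\infty)\to\mathbb R$ with the following properties.

(i) With damping $c_g(A)$ in place of $c$, system (1)–(3) has a periodic solution whose amplitude is always at least $A/2$.

(ii) Uniformly in $g$,
$$c_g(A)\,\rho(A)\,\Pi_A=\hat\theta\int_0^\infty g(s)F_A(\omega(A)s)\,ds+O(1/A).\tag{9}$$

(iii) If $(g_n)$ is fast with gains at most $M$, and $A\ge A_*$ is fixed, then $c_{g_n}(A)<c$ for all large $n$.

*Proof of Theorem 1.* Convergence of the integral forces $p\ge4$. By Lemma 1(i), it also gives $\int^\infty\rho(A)\,dA/A<\infty$. Fix a large $A_0\ge\max(A_*,2R)$. By Lemma 2(i), (iii) and the intermediate value theorem, it suffices to show that, for all large $n$, $c_{g_n}$ exceeds $c$ somewhere on $[A_0,\infty)$.

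Suppose instead that $c_{g_n}\le c$ on $[A_0,\infty)$ for infinitely many $n$. Integrate (9) over $[A_0,A_1]$ against $d\omega/\omega$, which is comparable to $dA/A$. If $A_0$ was chosen large enough, then for these $n$ and all $A_1>A_0$,
$$\hat\theta\int_0^\infty g_n(s)K(s,A_1)\,ds\le C\int_{A_0}^\infty\Big(\rho(A)+\frac1A\Big)\frac{dA}{A}\le\frac{\hat\theta I}{2}.\tag{10}$$
Here, with $\alpha$ the inverse function of $\omega$ on $[A_0,\infty)$,
$$K(s,A_1)=\int_{\omega(A_0)s}^{\omega(A_1)s}F_{\alpha(\tau/s)}(\tau)\,\frac{d\tau}{\tau}.$$

The integrand is bounded, because $|F_A(\tau)|\le C\tau$. Since $F_A=-Y_A''$, Lemma 1(i), (iii) give
$$F_{\alpha(\tau/s)}(\tau)=-\frac{d}{d\tau}\Big[Y'_{\alpha(\tau/s)}(\tau)\Big]+O(1/\tau).$$
Integration by parts shows that any interval lying in $\{\tau\ge z\}$ contributes $O(1/z)$ to $K$, uniformly in $s$. Hence $K$ is uniformly bounded and has a limit $K(s)$ as $A_1\to\infty$. The same tail bound, together with $F_A\to F$, gives $K(s)\to I$ as $s\to0$.

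Let $A_1\to\infty$ in (10), and then $n\to\infty$. Since $(g_n)$ is fast, the left side tends to $\hat\theta I$. This is a contradiction. ∎

## IV. Global attraction

The condition in Theorem 1 is exact.

**Theorem 2.** Under Assumption 1, a fast sequence of actuators preserving global attraction exists if and only if
$$\int_1^\infty\frac{x\,dx}{\sqrt{U(x)}}=\infty.\tag{11}$$
In that case the actuators can be chosen monotone and of finite duration.

The usual singular perturbation model speeds up one actuator, setting $g^h(s)=g(s/h)/h$. Here the threshold is different, and failure affects all large initial conditions.

**Theorem 3.** Under Assumption 1, suppose that $k=\lim_{x\to\infty}4U(x)/x^4$ exists in $[0,\infty]$. For an actuator $g$, put
$$c^\star(g)=\frac{\hat\theta\sqrt k}{\Pi}\,\max_{z>0}\Phi_g(z)\in[0,\infty].$$

(i) If $c>c^\star(g)$ and $g$ has finite duration, then $(g^{h_n})$ preserves global attraction whenever $h_n\to0$.

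(ii) If $c<c^\star(g)$, there are numbers $r_h$, tending to $\infty$ as $h\to0$, with the following property. For all small $h$, every solution with actuator $g^h$ and $A(0)\ge2r_h$ has $A(t)\ge r_h/2$ on its whole domain.

For $0<k<\infty$, call $B\ge1$ *admissible* if global attraction is preserved by some sequence satisfying
$$\operatorname{supp}g_n\subset[0,h_n],\qquad 0\le g_n\le B/h_n,\qquad h_n\to0.$$
An isolated stroke has speed $\hat\theta g_n$, so $B$ bounds the ratio of its peak speed to its mean speed $\hat\theta/h_n$. Let $B^\star(c)$ be the infimum of the admissible values.

**Theorem 4.** Under Assumption 1, let $U(x)\sim kx^4/4$ with $0<k<\infty$. For fixed $U$ and $\hat\theta$,
$$\lim_{c\to0}\,c\log B^\star(c)=\kappa\,\hat\theta\sqrt k,$$
where $\kappa=I/\Pi$ is evaluated at $p=4$. Numerically, $\kappa\approx0.557$.

The proofs rest on two lemmas. The first describes large amplitudes, and the second reduces global attraction to a decrease of large speeds.

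**Lemma 3.** Consider a sequence of solutions, each of the ideal loop or with an actuator of gain at most $M$. Let $t_n\ge0$ be times at which their amplitudes $A_n$ tend to $\infty$, and put $\omega_n=\omega(A_n)$.

(i) For each $L$ and all large $n$, the solutions exist up to $t_n+L/\omega_n$ and switch in $(t_n,t_n+2P/\omega_n)$. Moreover, $A(t)/A_n\to1$ uniformly for $t\ge0$ with $|t-t_n|\le L/\omega_n$.

(ii) If $t_n>0$ is a switch at $q=a$, the scaled solutions $y_n$ of (5) tend to $Y$ in $C^1[0,2P]$, and the scaled time of the next switch tends to $P$. In particular, $\int\dot q^2dt\sim\Pi A_n^2\omega_n$ between these switches.

(iii) Suppose in addition that the actuators are $g^{h_n}$ for a fixed $g$, that $\omega_nt_n\to\infty$, and that $h_n\omega_n\to z\in[0,\infty]$. Then
$$\frac{(v_n^+)^2-v_n^2}{2A_n\omega_n^2}=\hat\theta\,\Phi_g(z)-c\rho(A_n)\big(\Pi+o(1)\big)+o(1).\tag{12}$$

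**Lemma 4.** Let $(g_n)$ be fast, with $\operatorname{supp}g_n\subset[0,h_n]$ and $h_n\to0$. Suppose that for every $t_0>0$ there is $R$, independent of $n$ and of the solution, such that
$$(v^+)^2\le v^2-1\tag{13}$$
at every switch with $t\ge t_0$ and $v\ge R$. Then $(g_n)$ preserves global attraction. For large $n$, the orbit $\mathcal O_n$ corresponds to a hyperbolic attracting fixed point of the return map $v\mapsto v^+$.

*Proof of Theorem 3.* If $0<k<\infty$, then $p=4$. In all cases Lemma 1 gives $\rho(A)\to k^{-1/2}\in[0,\infty]$.

(i) Suppose that the hypothesis of Lemma 4 fails for some $t_0$. Then there are switches violating (13), with $t_n\ge t_0$ and $v_n\to\infty$. Relabel the corresponding time scales as $h_n$, and pass to a subsequence with $h_n\omega_n\to z\in[0,\infty]$. The left side of (12) has nonnegative lower limit. The right side tends to $\hat\theta\Phi_g(z)-c\Pi k^{-1/2}\in[-\infty,0)$, a contradiction.

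(ii) Choose $z\in(0,\infty)$ with $\hat\theta\Phi_g(z)>c\Pi k^{-1/2}$, and define $r_h$ by $h\,\omega(r_h)=z$. By Lemma 3(i), it suffices to show that, for small $h$, the amplitude is at least $r_h$ at every switch. The same lemma gives this at the first switch.

If the claim fails along $h_n\to0$, let $t_n$ be the switch preceding the first one with amplitude below $r_{h_n}$. Lemma 3(i) gives $A_n/r_{h_n}\to1$, so $h_n\omega_n\to z$. Also $\omega_nt_n\to\infty$. Otherwise Lemma 3(i) would give $A(0)/A_n\to1$ along a subsequence, whereas $A(0)\ge2r_{h_n}$. Now (12) yields $v_n^+>v_n$ for large $n$. The amplitude therefore increases from this switch to the next, a contradiction. ∎

*Proof of Theorem 2.* Necessity follows from Theorem 1. Suppose that (11) holds, so $p\le4$. If $p<4$, then $k=0$ and Theorem 3(i) applies to $g=\mathbf 1_{[0,1]}$.

Let $p=4$. Condition (11) says that $\int^\infty dr/\omega(r)=\infty$. Given $\varepsilon>0$ and a large integer $n$, choose $b_n$ with $\varepsilon\int_n^{b_n}dr/\omega(r)=1$. Superpose constant-speed strokes by setting
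$$g_n(s)=\varepsilon\int_n^{b_n}\mathbf 1_{\{s<1/\omega(r)\}}\,dr.\tag{14}$$
This function is nonnegative, nonincreasing, of integral $1$, and supported in $[0,1/\omega(n)]$.

Consider a switch of large amplitude $A$. Write $\omega=\omega(A)$ and $T=2P/\omega$, and let $s$ be the time since the switch. Lemma 1(i) gives $\omega(r)\ge\omega\,(r/A)^{3/4}$ for $r\ge A$. Therefore
$$\int_0^Tsg_n(s)\,ds=\frac\varepsilon2\int_n^{b_n}\min\Big(T,\frac1{\omega(r)}\Big)^2dr\le\frac\varepsilon2\Big(AT^2+\int_A^\infty\frac{dr}{\omega(r)^2}\Big)\le\frac{C\varepsilon A}{\omega^2}.\tag{15}$$

Almost everywhere, $\dot\theta(t)$ is an alternating sum of the numbers $\hat\theta g_n(t-t_i)$ over earlier switches $t_i$. Since $g_n$ is nonincreasing, $|\dot\theta|\le\hat\theta g_n(s)$ until the next switch, whatever the history.

By Lemma 3, that switch occurs before $s=T$, and until then $|q-\theta|\le\min(2A,\hat\theta+CA\omega s)$. By Lemma 1(ii), $|U'(x)|\le C\omega^2|x|$ for $|x|\le2A$.

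The mechanical energy $E=\frac12\dot q^2+U(q-\theta)$ satisfies $\dot E=-c\dot q^2-U'(q-\theta)\dot\theta$, and its potential part is at most $U(\hat\theta)$ at switches. Using (15) and Lemma 3(ii), we obtain
$$\tfrac12\big((v^+)^2-v^2\big)\le U(\hat\theta)+C\omega^2+C\varepsilon A^2\omega-\tfrac12c\Pi A^2\omega,$$
with $C$ independent of $n$ and $\varepsilon$. Choose $\varepsilon$ with $C\varepsilon\le c\Pi/4$. Since $\omega=o(A^2)$, the right side tends to $-\infty$ as $A\to\infty$. Lemma 4 applies. ∎

*Proof of Theorem 4.* For the lower bound, let $B\ge3$ be admissible, with sequence $(g_n)$. The rescaled actuators $f_n(s)=h_ng_n(h_ns)$ are supported in $[0,1]$ and satisfy $0\le f_n\le B$. Take $z_1=1/\log B$ and $z_2=B\log^2B$. By (4) and (8),
$$\int_{z_1}^{z_2}\Phi_{f_n}(z)\frac{dz}z\ge I-Cz_1-CB\,\frac{\log(1+z_2)}{z_2}\ge I-\frac{C'}{\log B},$$
with absolute constants. Hence some $\zeta_n\in[z_1,z_2]$ satisfies
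$$\Phi_{f_n}(\zeta_n)\ge\phi(B):=\frac{I-C'/\log B}{\log(B\log^3B)}.$$

Define $A_n\to\infty$ by $\omega(A_n)=\zeta_n/h_n$. Equation (9) and Lemma 1 give $\liminf c_{g_n}(A_n)\ge\hat\theta\sqrt k\,\phi(B)/\Pi$. If this bound exceeded $c$, Lemma 2 and the intermediate value theorem would give periodic solutions of arbitrarily large amplitude for large $n$. Admissibility thus requires
$$c\ge\hat\theta\sqrt k\,\phi(B)/\Pi.$$
Fix $\varepsilon\in(0,1)$. Since $\phi(B)\sim I/\log B$, the value $B=\exp\big((1-\varepsilon)\kappa\hat\theta\sqrt k/c\big)$ is not admissible for small $c$. No smaller value is admissible either.

For the upper bound, take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1+\varepsilon$ and $\int\chi=1$. For $L\ge2$, let
$$g(s)=\frac1{Ls}\,\chi\Big(\frac{\log(1/s)}{L}\Big).$$
This actuator is supported in $[e^{-L},1]$ and satisfies $0\le g\le e^L$. Put $\psi(\tau)=\chi(\log(z/\tau)/L)$, so that $|\psi'(\tau)|\le\|\chi'\|_\infty/(L\tau)$. Integration by parts on $(0,1)$ and $(1,\infty)$ gives
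$$L\Phi_g(z)=\int_0^\infty\frac{F(\tau)}\tau\psi(\tau)\,d\tau=I\psi(1)+\int_0^1(J-I)\psi'\,d\tau+\int_1^\infty J\psi'\,d\tau.$$
By (4), the last two terms are $O(\|\chi'\|_\infty/L)$, uniformly in $z$. Thus $c^\star(g)\le(1+2\varepsilon)\kappa\hat\theta\sqrt k/L$ for large $L$. Taking $L=(1+3\varepsilon)\kappa\hat\theta\sqrt k/c$, Theorem 3(i) shows that $e^L$ is admissible for small $c$. Letting $\varepsilon\to0$ completes the proof. ∎

## V. Examples

Among polynomial potentials satisfying Assumption 1, global attraction can be preserved in degree four and in no higher degree. The boundary is resolved by the family
$$U(x)=\tfrac12x^2+\tfrac14x^4\log^\beta(e+x^2),\qquad \beta\ge-2,\quad 0<c<2.$$

| Exponent | One actuator of finite duration, sped up | Some fast sequence |
|---|---|---|
| $\beta<0$ | always succeeds | succeeds |
| $\beta=0$ | succeeds if $c>c^\star(g)$, fails if $c<c^\star(g)$ | succeeds |
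| $0<\beta\le2$ | always fails | succeeds, by (14) |
| $\beta>2$ | always fails | none succeeds |

Next consider $U(x)=x^2/2+kx^4/4$ and the constant-speed stroke $g=\mathbf 1_{[0,1]}$. Here $P=3.7081\ldots$ and $\Pi=P/3$ [9, Sec. 2]. Since $\Phi_g(P)=2Y'(0)/P=\sqrt2/P$, we have $c^\star(g)>0.308\,\hat\theta\sqrt k$. For the values $c=\hat\theta=0.3$ simulated in [1], a cubic stiffness $k\ge11$ therefore destroys global attraction for all sufficiently short strokes.

## VI. Conclusions and future research

Under Assumption 1, condition (11) marks exactly where global attraction of the reset law can be recovered with fast linear actuators. This does not conflict with the semiglobal robustness in [1], [5], because the obstructions move to infinity as the actuator becomes faster. They do not arise for the linear spring of [1], where a bound on $\theta$ already gives an ultimate bound on the state.

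We have not determined the stability of the orbits in Theorem 1, or the outcome when $c=c^\star(g)$. The lower bounds concern law (2) with linear actuation. Nonlinear actuators, and supervisors that suspend switching at high energy, are not covered.

## Appendix

### A. Proof of Lemma 1

By Assumption 1 and l'Hôpital's rule, $xU''/U'\to p-1$ and $xU'/U\to p$. Thus $U^{(j)}$ is regularly varying of index $p-j$ for $0\le j\le3$. We use the uniform convergence theorem [12, Thm. 1.5.2]: if $f$ is locally bounded on $[0,\infty)$ and regularly varying of index $r>0$, then $f(Ay)/f(A)\to y^r$ uniformly on bounded subsets of $[0,\infty)$.

It follows that $V_A(y)=U(Ay)/(pU(A))$ tends to $W$ in $C^2[-2,2]$, and in $C^3[-2,2]$ if $p>3$. Moreover, uniformly on $[-2,2]$,
$$A\,\partial_AV_A'(y)=yV_A''(y)+\Big(1-\frac{AU'(A)}{U(A)}\Big)V_A'(y)\longrightarrow0.$$

Let $Z_A$ solve $Z''+V_A'(Z)=0$ with the initial data of $Y$. It has amplitude $1$. Gronwall's inequality, applied to this equation and to its derivative in $A$, gives $Z_A\to Y$ and $A\partial_AZ_A\to0$ in $C^1[0,2P]$. The zero of $Y$ at $P$ is simple. Hence the half-period $P_A$ of $Z_A$ satisfies $P_A\to P$ and $A\,dP_A/dA\to0$. All claims now follow from
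$$\omega(A)=\frac{P}{P_A}\frac{\sqrt{pU(A)}}A,\qquad W_A=\Big(\frac{P_A}P\Big)^2V_A,\qquad Y_A(\tau)=Z_A\Big(\frac{P_A\tau}P\Big),$$
and from $Y_A(\tau+P)=-Y_A(\tau)$. ∎

### B. Proof of Lemma 2

Prescribe the scaled command $S$. The actuator output
$$\vartheta_A(\tau)=\int_0^\infty g(s)S(\tau-\omega(A)s)\,ds$$
is continuous in $(A,\tau)$, bounded by $aM$, and changes sign under $\tau\mapsto\tau+P$. For $\xi=(\nu,\gamma)$ near $0$, solve (5) with this input and with $y(0)=a/A$, $y'(0)=Y_A'(0)+\nu$. Put
$$G_A(\xi)=\big(y(P)+y(0),\ y'(P)+y'(0)\big).$$
By Gronwall's inequality and Lemma 1, $G_A(0)=O(1/A)$, and $G_A\to G$ in $C^1$ on a fixed ball about $0$. Both statements are uniform in $g$. The map $G$ is defined in the same way from
$$y''+\gamma y'+W'(y)=0,\qquad y(0)=0,\quad y'(0)=Y'(0)+\nu.$$

For $\gamma=0$, homogeneity shows that the half-period of this equation is $P(1+\nu/Y'(0))^{2/p-1}$. Since $Y''(P)=0$, we get $\partial_\nu G(0)=((2/p-1)P,0)$. Differentiating the energy balance in $\gamma$ gives $\partial_\gamma y'(P)=\Pi/Y'(0)$ at $\xi=0$. Therefore
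$$\Lambda=DG(0)=\begin{pmatrix}(2/p-1)P&*\\0&\Pi/Y'(0)\end{pmatrix}$$
is invertible.

For large $A$, the map $\xi\mapsto\xi-\Lambda^{-1}G_A(\xi)$ is then a contraction of ratio $1/2$ of a fixed small closed ball into itself. Its fixed point $(\nu_A,\gamma_A)$ is continuous in $A$ and is $O(1/A)$. The corresponding solution satisfies $y-Y_A=O(1/A)$ in $C^1[0,P]$. Set $c_g(A)=\gamma_A\omega(A)$.

*Item (i).* Extend $y$ by $y(\tau+P)=-y(\tau)$. This gives a periodic solution of (5). Being $C^1$-close to $Y$, it increases near $0$, decreases near $P$, and is positive between these two neighborhoods. It thus reaches $-a/A$ for the first time at $P$, so $S$ is the command generated by (2). The same closeness gives the amplitude bound.

*Item (ii).* Integrate (6) over $[0,P]$, where $e(P)=e(0)$. Since $W_A'''$ is bounded, $A\gamma_A=O(1)$, and $y-Y_A=O(1/A)$ in $C^1$,
$$A\gamma_A\Pi_A=\int_0^PF_A'\vartheta_A\,d\tau+O(1/A).$$
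Now use (7) for $F_A$ and the identity $A\gamma_A=c_g(A)\rho(A)$.

*Item (iii).* Fix $A$. On the half-cycle $0<t<P/\omega(A)$, we have $\theta_n\to-a$ pointwise and boundedly, and the solutions are bounded in $C^1$. The balance for $\frac12\dot q^2+U(q+a)$ gives
$$c_{g_n}(A)\int\dot q^2dt=U(\hat\theta)+\int\dot q\,\big(U'(q+a)-U'(q-\theta_n)\big)dt\longrightarrow U(\hat\theta).$$
Also $\int\dot q^2dt\ge\Pi A^2\omega(A)/2$, which exceeds $2U(\hat\theta)/c$ once $A_*$ is large enough. ∎

### C. Proof of Lemma 3

Scale at $t_n$ with amplitude $A_n$. In (5), both $\gamma$ and $\vartheta_n/A_n$ tend to $0$, and $e(0)=W_{A_n}(1)\to1/p$. By Gronwall's inequality, every subsequence has a further subsequence on which $y_n$ approaches a translate of $Y$ in $C^1$. This holds on each bounded $\tau$-interval, restricted to $t\ge0$.

Existence on these intervals and the amplitude estimate follow. Law (2) forces $u=-a$ when $q>a$ and $u=a$ when $q<-a$. Every translate of $Y$ takes both signs in $(0,2P)$, so a switch occurs there. This proves (i).

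In (ii), $y_n(0)\to0$ and $y_n'(0)\ge0$, so the translate is $Y$ itself. Its zeros are simple, which locates the next switch.

For (iii), integrate (6) between the two switches. Since $|q|=a$ at both,
$$\frac{(v_n^+)^2-v_n^2}{2A_n\omega_n^2}=\int_0^PF'\vartheta_n\,d\tau-c\rho(A_n)\big(\Pi+o(1)\big)+o(1).$$
Let $u_n$ be the scaled command and $z_n=h_n\omega_n$. Then $\vartheta_n(\tau)=\int g(s)u_n(\tau-z_ns)\,ds$. Since $\omega_nt_n\to\infty$, the convergence above gives $u_n\to S$ in $L^1_{\rm loc}(\mathbb R)$.

If $z<\infty$, Fubini's theorem, dominated convergence and (7) give $\int_0^PF'\vartheta_n\to\hat\theta\Phi_g(z)$. If $z=\infty$, extend $g$ by zero to $\mathbb R$. Uniformly on $[0,P]$,
$$|\vartheta_n(\tau)-\vartheta_n(0)|\le a\,\|g(\cdot+\tau/z_n)-g\|_{L^1(\mathbb R)}\to0.$$
As $\int_0^PF'=0$, the integral tends to $0=\hat\theta\Phi_g(\infty)$. ∎

### D. The ideal loop and proof of Lemma 4

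When $\theta$ is constant, LaSalle's principle shows that every solution of (1) tends to $(\theta,0)$. This point is a focus by Assumption 1. Every nonconstant solution therefore reaches $q=\theta$ in finite time and transversally, so the hitting map is $C^1$.

*The ideal loop.* The return map $v^+=\Psi(v)$ is positive and $C^1$ on $[0,\infty)$. Let $T(v)$ be the flight time. The Wronskian of $\dot q$ and $\partial_vq$ gives
$$\Psi(v)\Psi'(v)=v\,e^{-cT(v)}.$$
Hence $\Psi$ is increasing and $\Psi(v)^2-v^2$ is strictly decreasing. The latter is positive at $0$. It equals $2U(\hat\theta)-2c\int\dot q^2dt$, which is negative for large $v$ by Lemma 3(ii). Thus $\Psi$ has one fixed point $v^\star$, all iterates converge monotonically to it, and $0<\Psi'(v^\star)<1$. This defines $\mathcal O$.

*Completeness.* Suppose that a solution with actuator $g_n$ ends at a finite time. The velocity of $(q,\dot q)$ is bounded on bounded sets, so $A(t)\to\infty$ as that time is approached. Lemma 3(i) then gives infinitely many switches with speeds tending to $\infty$. This contradicts (13), applied with $t_0$ smaller than the final time.

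Every solution also switches infinitely often. Otherwise $\theta=u$ would eventually be constant, and $q$ would reach $u$. Take $R>v^\star$ for which (13) holds with $t_0=1$. Then every solution has a switch with $t\ge1$ and $v\le R$.

*Bounded speeds.* Since $|\theta|\le aM$, there is $\delta\in(0,1)$, independent of $n$, such that $q$ moves by less than $a$ within time $\delta$ before or after such a switch. No other switch occurs in that interval. For $h_n<\delta$, the base position from this switch until the next is therefore
$$\theta_n(s)=a-\hat\theta\int_0^sg_n(r)\,dr,$$
regardless of the earlier history. So $v^+=\Psi_n(v)$ for a map $\Psi_n$ defined on $[0,R]$.

We have $\theta_n\to-a$ in $L^1[0,\delta]$ and $\theta_n=-a$ after time $\delta$. Gronwall's inequality for (1) and its variational equation gives $C^1$ convergence, in $v$, of the state at time $\delta$. Composing with the hitting map yields $\Psi_n\to\Psi$ in $C^1[0,R]$.

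The map $\Psi$ sends $[0,R]$ into $(0,R)$. Choose a small closed interval $N$ centered at $v^\star$ on which $|\Psi'|<1$. Then $\Psi$ sends $N$ into its interior, and some iterate of $\Psi$ sends all of $[0,R]$ there. These properties persist for $\Psi_n$ when $n$ is large. Hence $\Psi_n$ has a unique fixed point, which is hyperbolic and attracts $[0,R]$. Since $N$ can be arbitrarily small, this fixed point tends to $v^\star$. The corresponding orbit $\mathcal O_n$ attracts every solution and tends to $\mathcal O$. ∎
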